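\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathfrak R}

\title{Learning Dynamic Contracts at the One-Period Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a principal learns a long-term contract. Each agent stays for $H$ periods, takes a hidden action in every period, and plans ahead. A period produces one of $m$ outcomes, which moves a public state, and pay may depend on the entire history. Viewed as a static problem, this model has $m^H$ contractible outcomes, for which the known regret exponent is $m^H/(m^H+1)$. We show that with $S$ states the minimax regret over $T$ agents is of order $S^{1/(m+1)}T^{m/(m+1)}$, up to a factor $O_m(H^3\log^2T)$. The exponent is that of a single period. The upper bound allows arbitrary unknown action sets, costs, private shocks and tie-breaking, and it does not assume that any state is easy to reach. The policy sees only outcomes and runs in polynomial time for fixed $m$. It rests on one vector of payment corrections that restores incentives for all dynamic plans at once. The result depends on private information being transient: with a persistent type, the exponent is at least $(H+1)/(H+2)$ even for binary outcomes.
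\end{abstract}

\section{Introduction}

Many agency relationships outlast a single task. A supplier delivers every month, and an entrepreneur passes through a sequence of milestones. Good contracts for such relationships have memory. They reward early success with better terms later, so that one payment motivates effort in several periods. Memory also makes a contract hard to learn. The agent's incentive today is a difference between continuation utilities, and those utilities depend on future effort costs that the principal never sees.

\citet{ai2026} recently determined the cost of learning a one-period contract. With $m$ outcomes the minimax regret is $\widetilde\Theta_m(T^{m/(m+1)})$, so every contractible outcome raises the exponent. A contract for $H$ periods conditions on $m^H$ histories. For ten periods with binary outcomes, their theorem gives the exponent $1024/1025$. We prove that the correct exponent is $2/3$. In general, when the technology is Markov in a public state, the exponent is $m/(m+1)$ for every horizon.

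The paper makes three contributions. First, we give a policy with regret $O_m(H^3S^{1/(m+1)}T^{m/(m+1)}\log^2T)$ against the best history-dependent contract. To our knowledge, it is the first guarantee for this benchmark with unrestricted hidden actions whose exponent does not depend on $H$. Second, we prove a lower bound with the same dependence on $S$ and $T$. Third, we show that the horizon returns to the exponent when the agent's private information persists.

The main obstacle is that the periods cannot be learned separately. Experimenting with a later part of the contract changes the agent's continuation utility by an unknown amount, and an arbitrarily small change can switch his earlier actions. We overcome this with the representation of a contract as a sum of increments, each worth exactly zero to the agent. The exact increments are unknown, but they do not depend on the plan in which they are used. They therefore form a \emph{fixed} comparator for online gradient descent, even when the plan changes every round. Revealed preference converts the regret bound of gradient descent into a guarantee that the principal can steer the agent to her experiments while she keeps earning profit.

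\paragraph{Related work.}
Online learning of one-period contracts was studied by \citet{ho2016}, \citet{zhu2023} and \citet{ai2026}. The last paper is the closest to ours. We take from it the use of the coordinate of \citet{minty1962} on payment differences, and our trials adapt its simulator. Promised utilities and additive representations of dynamic contracts go back to \citet{spear1987} and \citet{holmstrom1987}. For a known model, \citet{bollini2024} show that Markov contracts are suboptimal and compute near-optimal history-dependent contracts by discretizing promises. On the learning side, \citet{wu2024} obtain $\widetilde O(\sqrt T)$ regret for Markov contracts with finitely many observed actions, known costs and an inducibility condition. \citet{ivanov2024} study subgame-perfect contracts, and \citet{yilmaz2026} assume a finite list of candidate agent models. We also use online gradient descent \citep{zinkevich2003}, gradient steps on prices to induce a target response \citep{roth2016}, a small reward share to repair approximate incentives \citep{duetting2021}, and bonuses for unexplored states \citep{brafman2002}. Refining cells adaptively follows \citet{ho2016}.

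Sections~\ref{sec:model} and~\ref{sec:results} state the model and results. Sections~\ref{sec:geometry}--\ref{sec:proof} establish the upper bound, and Section~\ref{sec:lower} describes the lower bounds. The appendices contain the supporting proofs.

\section{Model and Learning Objective}\label{sec:model}

There are at most $S$ public states, arranged in $H$ layers and followed by one terminal state. The first layer is a single state $s_1$. At state $s$, an outcome $j\in[m]$ gives the principal value $v(s,j)\ge0$ and leads to a state $sj$ in the next layer. Every state lies on some path $(j_1,\dots,j_H)\in[m]^H$. We write $s_h$ for the state in period $h$, $V$ for the total value of a path, and $V_{<h}$, $V_{\ge h}$ for its partial sums.

A \emph{contract} is any function $F:[m]^H\to[0,1]$ giving the total payment. Both parties are risk neutral, so the timing of payments is immaterial. We assume $V\le1/2$, which means that the payment cap is at least twice the largest value.

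\begin{assumption}[Markov technology with transient shocks]\label{ass}
At state $s$, the agent privately observes a shock $\theta$, drawn independently of the past from a law that depends only on $s$. He chooses an action $a\in A_{s,\theta}$, which has cost $\gamma_{s,\theta,a}\in\R$ and outcome law $p_{s,\theta,a}$ in the simplex $\Delta_m$. For every $x\in\R^m$, the maximum in
\[
\mathcal B_s(x)=\E_\theta\max_{a\in A_{s,\theta}}\{p_{s,\theta,a}\cdot x-\gamma_{s,\theta,a}\}
\]
is attained by a measurable selection, and the expectation is finite. At every history the agent maximizes expected payment minus remaining costs. Ties are broken in any measurable way, which may depend on the past.
\end{assumption}

We measure the agent's utility relative to the zero contract. Let $W(s)=\mathcal B_s((W(sj))_j)$, with $W=0$ at the terminal state, and set
\[
U_s(x)=\mathcal B_s\big((x_j+W(sj))_j\big)-W(s).
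\]
The function $U_s$ is convex and nondecreasing, with $U_s(0)=0$ and $U_s(x+t\one)=U_s(x)+t$. Hence it is $1$-Lipschitz in $\|\cdot\|_\infty$ and its subgradients lie in $\Delta_m$. We call $(x,p)$ a \emph{graph point} of $s$ if $p\in\partial U_s(x)$.

A \emph{continuation} at $s$ is a real function $G$ of the remaining outcomes. Its \emph{incentive vector} $x$ and \emph{rent} $\cU_s(G)$ are defined recursively by
\[
x_j=\cU_{sj}(G(j,\cdot)),\qquad \cU_s(G)=U_s(x),
\]
with $\cU(G)=G$ at the terminal state. A \emph{response} to $G$ assigns to each history an outcome law in $\partial U_s(x)$, where $s$ and $x$ are the state and incentive vector at that history. By backward induction, optimal behavior generates a response, however ties are broken. Our benchmark is the most favorable one,
\[
\OPT=\sup\{\E_\mu[V-F]:\ F\text{ a contract},\ \mu\text{ a response to }F\}.
\]

In each of $T$ rounds, the principal commits to a contract $F_t$ for a fresh agent and observes his path. She knows the state graph and $v$, and nothing else about the instance. Let $u_t\le\OPT$ be her expected profit in round $t$ given $F_t$ and the past. Her regret is
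\[
\Reg_T=T\cdot\OPT-\E\sum_{t=1}^Tu_t .
\]
Let $\Reg_T^\star(m,H,S)$ be the minimax regret. Unmarked norms are Euclidean, and $\iota=\lceil\log_2(4T)\rceil$.

\section{Main Results}\label{sec:results}

\begin{theorem}[Upper bound for dynamic contracts]\label{thm:main}
For every $m\ge2$ there is $C_m<\infty$ with the following property. For all $H$, $S$, $T\ge2$ and every power of two $\varepsilon\in[1/T,1]$, the policy of Section~\ref{sec:algorithm} satisfies, on every instance,
\[
\Reg_T\le C_m\big(H^3\varepsilon T+HS\iota^6\varepsilon^{-m}\big).
\]
Taking $\varepsilon\asymp\min\{1,(S\iota^6/T)^{1/(m+1)}\}$ gives
\[
\Reg_T=O_m\big(H^3S^{1/(m+1)}T^{m/(m+1)}\log^2T\big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The argument combines three ideas.
\begin{enumerate}
\item \emph{Few local moves.} A contract is assembled from moves, each consisting of an incentive vector and an outcome law. At accuracy $\varepsilon$ a state has only $O_m(\varepsilon^{-(m-1)})$ plausible moves, shared by all histories that lead to it.
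\item \emph{One comparator for all plans.} A single run of gradient descent corrects the payments of all moves. The principal can then plan as though she controlled the transitions.
\item \emph{Experiments inside good contracts.} Testing a move to accuracy $\delta\ge\varepsilon$ takes about $\delta^{-2}$ visits. Each visit costs about $\delta$, because the test is preceded and followed by nearly optimal terms.
\end{enumerate}
Up to factors of $H$ and logarithms, testing costs $S\varepsilon^{-(m-1)}\cdot\varepsilon^{-1}$ and discretization costs $\varepsilon T$. Section~\ref{sec:proof} gives the proof.
\end{proof}

\begin{theorem}[Matching lower bound]\label{thm:lower}
For every $m\ge2$ there is $c_m>0$ such that, whenever $4H\le S\le\min\{m^H,T\}$,
\[
\Reg_T^\star(m,H,S)\ge c_mS^{1/(m+1)}T^{m/(m+1)}.
\]
\end{theorem}

\begin{theorem}[Persistent types]\label{thm:persistent}
Modify Assumption~\ref{ass} so that each agent draws one shock, which governs all $H$ periods. For every $H$ there are $c_H>0$ and a state graph with $m=2$ and at most $2H$ states such that, for every $T$, every policy has regret at least $c_HT^{(H+1)/(H+2)}$ against the best contract on some instance.
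\end{theorem}

\noindent\textbf{Why is the static theory not enough?}
One could run the static policy at each state and each promised utility. There are about $1/\varepsilon$ promises, so this would lose a dimension. One could instead estimate continuation utilities and then repair incentives. A utility error $\xi$ can cost $\sqrt\xi$ in profit under the standard repair, so this would call for accuracy $\varepsilon^2$. Our policy estimates utilities only to accuracy $\varepsilon$ and leaves the finer adjustment to gradient descent.

\medskip
\noindent\textbf{Interpretation and scope.}
Finer grading within a period raises the regret exponent. A longer relationship does not, unless it lets private information carry over between periods. We do not determine the best power of $H$. The constant $1/2$ in the bound on $V$ can be replaced by any constant below one by adjusting Lemma~\ref{lem:interior}, but our proof needs some such margin, whereas the one-period theorem of \citet{ai2026} does not. As in that paper, contracts are deterministic and there is no separate participation constraint.

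\section{Neutral Increments and Minty Geometry}\label{sec:geometry}

Three facts about whole contracts come first.

\begin{lemma}[Revealed preference]\label{lem:rp}
If $\mu$ and $\mu'$ are responses to real functions $F$ and $F'$ on paths, then $\E_\mu[F-F']\ge\E_{\mu'}[F-F']$.
\end{lemma}

\begin{proof}
Subgradients are nonnegative, so the subgradient inequality and backward induction give $\cU(F')\ge\cU(F)+\E_\mu[F'-F]$. Add the same inequality with the roles exchanged.
\end{proof}

\begin{lemma}[Neutral increments]\label{lem:neutral}
Let $\sigma\le H+1$ be a stopping time. Attach a graph point $(x_h,p_h)$ of $s_h$ to each history with $h<\sigma$, and a continuation $G$ to each history at $\sigma$. For any constant $w$, the function
\[
F^\circ=w+\sum_{h<\sigma}\big(x_{h,j_h}-U_{s_h}(x_h)\big)+G-\cU_{s_\sigma}(G)
\]
has a response that uses $p_h$ at every history with $h<\sigma$.
\end{lemma}

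\begin{proof}
By backward induction, the rent at a history with $h\le\sigma$ equals $w$ plus the increments already accrued. For $h<\sigma$, the incentive vector is therefore $x_h$ plus a multiple of $\one$. Such a shift does not change $\partial U_{s_h}$.
\end{proof}

\begin{lemma}[Interior benchmark]\label{lem:interior}
For $0<\kappa\le1/8$ there are a contract $F^*$ with values in $[2\kappa,1-2\kappa]$ and a response $\mu^*$ with $\E_{\mu^*}[V-F^*]\ge\OPT-9\kappa$.
\end{lemma}

\begin{proof}
Take $(F,\mu)$ with profit at least $\OPT-\kappa$, and let $F^*=(1-8\kappa)F+8\kappa(V+1/4)$. This has the stated range. For any response $\mu^*$, Lemma~\ref{lem:rp} gives $\E_{\mu^*}[V-F]\ge\E_\mu[V-F]$. Finally, $|F^*-F|\le8\kappa$.
\end{proof}

We now fix the scales. The policy uses integers $B_0,B_1,B_2,B_3$, each sufficiently large in terms of $m$ and its predecessors. In the proof of the upper bound, $C$ denotes constants that depend only on $m$, $B_0$ and $B_1$. In an inequality used to choose $B_0$ or $B_1$, it depends only on what precedes that choice.

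Let $\delta_0$ be the largest power of two at most $1/(B_3H)$, and let $r$ be the smallest power of two at least $H\varepsilon/\delta_0$. Put
\[
\rho=(24m+40)r,\qquad \eta=Hr,\qquad \kappa=B_2Hr .
\]
Then $H\varepsilon\le r\delta_0$ and $\kappa=O_m(H^3\varepsilon)$. We assume $\kappa\le1/8$ and $r\le\delta_0$. Otherwise $H^3\varepsilon=\Omega_m(1)$, and posting the zero contract satisfies Theorem~\ref{thm:main}.

Let $\lfloor\cdot\rfloor$ denote coordinatewise rounding down to $\varepsilon\mathbb Z$. The grids of incentive vectors and of promised rents are
\[
\cX=\{x\in\varepsilon\mathbb Z^m\cap[0,1]^m:\min_jx_j=0\},\qquad
\cW=\varepsilon\mathbb Z\cap[\kappa,1-\kappa].
\]
A \emph{cell} $c=(s,x,D)$ consists of a state, a point $x\in\cX$, and a half-open dyadic cube $D\subset\R^m$ that meets $\Delta_m$. The side length $\delta_c\in[r,\delta_0]$ of $D$ is the \emph{width} of the cell. We fix a \emph{target} $p_c\in D\cap\Delta_m$. The \emph{children} of $c$ are the cells $(s,x,D')$ of half the width with $D'\subset D$.

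The cell is \emph{genuine} if some graph point $(x',p')$ of $s$ has $\|x'-x\|_\infty\le\varepsilon$ and $p'\in D$. It is \emph{$a$-close} if some graph point $(x_c^\circ,p_c^\circ)$ of $s$, called its \emph{anchor}, satisfies
\[
\|x_c^\circ-x\|\le ar,\qquad \|p_c^\circ-p_c\|\le a\delta_c .
\]
Genuine cells are $m$-close. The tolerance in $x$ is small even for wide cells. This keeps payments feasible on every path, including paths that are almost never observed.

\begin{lemma}[Counting cells]\label{lem:count}
For each state and width, at most $C\varepsilon^{-(m-1)}$ cells are $(8m+12)$-close.
\end{lemma}

\begin{proof}
Let $\mathsf P$ be the orthogonal projection onto $\one^\perp$. Two graph points satisfy $p-p'\perp\one$ and $(p-p')\cdot(x-x')\ge0$. Hence
\[
\|\mathsf P(x-x')\|^2+\|p-p'\|^2\le\|\mathsf P(x+p)-\mathsf P(x'+p')\|^2 .
\]
The Minty coordinates $\mathsf P(x_c^\circ+p_c^\circ)$ lie in a bounded subset of $\one^\perp$. Split this set into $Cr^{-(m-1)}$ pieces of diameter $r$. Two cells of width $\delta\ge r$ in the same piece have targets within $C\delta$. Their grid points have projections within $Cr$, and so are themselves within $Cr$, since both have minimum zero. Because $\cX$ lies in $m$ coordinate hyperplanes, a piece accounts for at most $C(r/\varepsilon)^{m-1}$ cells.
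\end{proof}

\section{The Algorithm}\label{sec:algorithm}

A \emph{node} is a pair $(s,w)$ with $w\in\cW$. We think of $w$ as the balance of the agent's account. In each round the policy moves from node to node using cells, and then ends with a \emph{job}. A job is a continuation $G$ together with a \emph{score}, which is what the planner believes the job to be worth. The \emph{stop} job has $G=0$ and score $-w$. It is always offered at every node, including terminal nodes. The other jobs are steps of surveys and trials.

\paragraph{Surveys estimate $U_s$.}
There is one survey for each nonterminal state $s$ and each $e\in\cX$ with $\max_je_j=1$. It has $N=B_0\iota\varepsilon^{-2}$ steps and starts from $\hat u_0=0$. If the outcome at $s$ in step $n$ is $j$, the payment and update are
\[
G(j,\cdot)=ne_j/N-\hat u_{n-1}+\varepsilon,\qquad \hat u_n=\hat u_{n-1}+e_j/N .
\]
The step has score $2$. It is \emph{feasible} at $(s,w)$ if $w+G$ takes values in $[\kappa,1-\kappa]$.

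For $x\in\varepsilon\mathbb Z^m$, let $b=\min_jx_j$ and $t=\max_jx_j-b$. If $t=0$, put $\hat U_s(x)=b$. If $0<t\le1$, put $\hat U_s(x)=b+\lfloor\hat u_{tN}\rfloor$ once the survey in direction $e=\lfloor(x-b\one)/t\rfloor$ has made $tN$ steps. Off the grid, put $\hat U_s(x)=\hat U_s(\lfloor x\rfloor)$.

A point $x\in\cX$ becomes \emph{open} at $s$ when $\hat U_s$ is defined within sup-distance $2\rho$ of $x$. The policy then creates every cell $c=(s,x,D)$ of width $\delta_0$ that satisfies
\begin{equation}\label{eq:admit}
\hat U_s(x+y)\ge\hat U_s(x)+p_c\cdot y-(m+10)r\delta_0
\quad\text{for all }y\in\varepsilon\mathbb Z^m\cap[-r,r]^m .
\end{equation}
Cells are never deleted. The \emph{increment} of a cell $c=(s,x,D)$ is $z_c=x-\hat U_s(x)\one$. The cell is \emph{admissible} at $(s,w)$ if $w+z_{c,j}\in\cW$ for all $j$.

\paragraph{Trials test cells.}
A \emph{table} for a layer stores, at each node, a continuation $G_{s,w}$ and a profit certificate $L(s,w)$. The terminal table has $G_{s,w}=0$ and $L(s,w)=-w$. Suppose the table for the layer after $s$ is given and $c=(s,x,D)$ is admissible at $(s,w)$. Define
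\[
G_j=G_{sj,\,w+z_{c,j}},\qquad \lambda_j=v(s,j)+L(sj,w+z_{c,j}),\qquad Q(w,c)=p_c\cdot\lambda .
\]
A trial of $c$ at $(s,w)$ has $N=B_0\iota\delta_c^{-2}$ steps and starts from $y_1=0$. Step $i$ has score $Q(w,c)+\delta_c/\delta_0$ and continuation
\[
G(j,\cdot)=z_{c,j}+y_{i,j}-p_c\cdot y_i+G_j .
\]
Let $X_i$ be the indicator vector of the outcome at $s$. The update is
\[
d_i=X_i-p_c+\delta_cy_i/r,\qquad y_{i+1}=\Pi\big(y_i-rd_i/\sqrt N\big),
\]
where $\Pi$ projects onto the ball of radius $\rho$ about zero. A completed trial reports $\bar y=N^{-1}\sum_{i\le N}y_i$, and it \emph{accepts} if $\|\bar y\|\le(3m+4)r$.

With $x'=x+\bar y+r\lambda$, a completed trial also supplies a \emph{candidate} table entry at $(s,w)$:
\begin{equation}\label{eq:candidate}
G(j,\cdot)=x'_j-\hat U_s(x')+G_j,\qquad\text{with certificate }Q(w,c)-B_1(\delta_c+r).
\end{equation}
Each admissible cell of width $\delta_0$ supplies the candidate~\eqref{eq:candidate} with $\bar y=0$, without any trial. The pair $(0,-w)$ is also a candidate. By induction over layers, the best certificate in layer $h$ lies between $-1$ and the largest possible $V_{\ge h}$. Hence $\lambda\in[-1,1/2]^m$, and $\hat U_s(x')$ is defined.

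\paragraph{The planner chooses the contract.}
Algorithm~\ref{alg:round} describes one round. It keeps a correction vector $\beta$ with one coordinate for each pair of a cell and an outcome, and one for each trial. New coordinates start at zero. The term $\eta R$ in~\eqref{eq:contract} gives the agent a small share of the planner's objective, including its exploration bonus.

\begin{algorithm}[ht]
\caption{One round}\label{alg:round}
\begin{enumerate}[leftmargin=2em]
\item Working backward, let $J(s,w)$ be the maximum of the scores of the jobs offered at $(s,w)$ and, over created admissible cells $c$, of
\[
\sum_jp_{c,j}\big(v(s,j)+J(sj,w+z_{c,j})\big)-B_1\delta_c .
\]
Select a maximizer at each node, and a balance $w_1$ attaining $J_t=\max_wJ(s_1,w)$.
\item Along a path, this plan uses cells $c_1,\dots,c_{\sigma-1}$, with $w_{h+1}=w_h+z_{c_h,j_h}$, and then a job with continuation $G$. Let $R$ be $V_{<\sigma}$ plus the score of the job. Let $\phi$ be the indicator vector of the pairs $(c_h,j_h)$ and of the trial used, if any.
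\item Post the following contract, clipped to $[0,1]$:
\begin{equation}\label{eq:contract}
F_t=w_\sigma+G+\beta\cdot\phi+\eta R .
\end{equation}
\item Observe the path and advance the survey or trial that it reaches, if any. Let $\hat\phi$ be the mean of $\phi$ when outcomes before $\sigma$ follow the targets $p_{c_h}$. Replace $\beta$ by $\beta-r^2(\phi-\hat\phi)$, with each coordinate clipped to $[-3\rho,3\rho]$.
\end{enumerate}
\end{algorithm}

\paragraph{The schedule shares the tests.}
A trial is tied to one balance, because its continuations $G_j$ must stay fixed. Testing every cell at every balance would lose a factor $1/\varepsilon$. Testing each cell at a single balance could stall, because that balance might never be visited. Algorithm~\ref{alg:schedule} therefore gives each cell a \emph{quota} $q_c$ of trials per block, initially one, and doubles it when all of those trials stall. Define $\nu$ by $1-4\nu=2^{-1/\iota}$, and let $n_k=\lceil(1-\nu)^{-k}\rceil$.

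\begin{algorithm}[ht]
\caption{Schedule}\label{alg:schedule}
For epochs $k=0,1,\dots$, run the following blocks until $T$ rounds have been played. Each block resets $\beta$ to zero and plays $n_k$ rounds of Algorithm~\ref{alg:round}.
\begin{enumerate}[leftmargin=2em]
\item \emph{Survey block.} Offer the next step of each unfinished survey wherever it is feasible. Create cells by~\eqref{eq:admit} as points become open.
\item \emph{Trial blocks} for $h=H,\dots,1$, each using this epoch's table for layer $h+1$.
\begin{enumerate}
\item Keep one \emph{slot} $(s,w,\delta)$ for each node in layer $h$ and each width. The slot ranks the created cells of width $\delta$ that are admissible at $(s,w)$ by $Q(w,c)$.
\item The slot's first trial uses its top cell and consumes no quota. Whenever it completes a trial, it starts one of its best cell with quota left in this block, if there is one, and consumes one unit. The next step of its current trial is offered at $(s,w)$.
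\item When the block ends, discard unfinished trials. Fill the table for layer $h$ with the candidates that have the largest certificates.
\item Then create any missing children of each cell of width greater than $r$ that had an accepting trial. Double the quota of each cell that used up its quota and had no completed trial in this block.
\end{enumerate}
\end{enumerate}
\end{algorithm}

For fixed $m$, all grids and tables have size polynomial in $H$, $S$ and $T$. Continuations are stored by pointers to table entries. The policy therefore uses polynomially many arithmetic operations and never lists the $m^H$ paths.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof uses three lemmas. The first bounds the number of trials, the second says that the local procedures are correct, and the third says that the planner's value is actually earned.

\begin{lemma}[Counting trials]\label{lem:trials}
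There are at most $C\iota^2$ epochs, and every quota is at most $2/\varepsilon$. If all created cells are $(8m+12)$-close, the number of cells plus the number of trials in any block is at most $CS\iota^3\varepsilon^{-(m-1)}$.
\end{lemma}

\begin{proof}
The first claim follows from $\nu\ge1/(C\iota)$. A quota doubles only when each of its units is held by an unfinished trial. Each slot has at most one such trial, and there are at most $1/\varepsilon$ slots for a given state and width. This bounds each quota by $2/\varepsilon$. It also shows that the sum of all quotas grows through doubling by at most $S\iota/\varepsilon$ per epoch, since there are at most $\iota$ widths. A block has at most $S\iota/\varepsilon$ first trials. Now apply Lemma~\ref{lem:count} and $m\ge2$.
\end{proof}

\begin{lemma}[Local certificates]\label{lem:cert}
With probability at least $1-1/T$, the following hold throughout.
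\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $|\hat U_s-U_s|\le4\varepsilon$ wherever $\hat U_s$ is defined. Every survey step has rent in $[0,3\varepsilon]$.
\item Every created cell is $(8m+12)$-close. Every genuine cell of width $\delta_0$ at an open point is created, and every completed trial of a genuine cell accepts.
\item A table entry in layer $h$ has $|\cU_s(G_{s,w})|\le4(H+1-h)\varepsilon$, and $\E_\mu[V_{\ge h}-w-G_{s,w}]\ge L(s,w)$ for every response $\mu$ to it.
\item Each trial has a \emph{floor} $g\in[-3\rho,3\rho]$, determined when it starts, such that every step has rent in $[g,g+Cr]$. Over any initial segment of the trial, the rents exceed $g$ by at most $Cr\iota/\delta_c$ in total, and $\|\sum_i(X_i-p_c)\|\le C\iota/\delta_c$.
\item The contract~\eqref{eq:contract} lies in $[0,1]$ without clipping.
\end{enumerate}
\end{lemma}

\begin{lemma}[Routing]\label{lem:route}
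Let $Z=S\iota^4\varepsilon^{-m}$. With probability at least $1-2/T$, the conclusions of Lemma~\ref{lem:cert} hold and every block satisfies
\[
\sum_{t\in\text{block}}(J_t-u_t)\le C(n\eta+Z),
\]
where $n$ is the number of rounds played in the block.
\end{lemma}

Appendices~\ref{app:cert} and~\ref{app:route} prove the last two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:route}. Its complement contributes at most $3$ to the regret.

\emph{Step 1: following the benchmark with cells.}
Take $(F^*,\mu^*)$ from Lemma~\ref{lem:interior}. Write $\E^*$ and $\mathbb P^*$ for its law, and $\E_h^*$ for expectation given the history before period $h$. At that history, let $w_h^*$, $x_h^*$ and $p_h^*$ be the rent, incentive vector and outcome law. Then
\[
w_h^*=U_{s_h}(x_h^*)\in[2\kappa,1-2\kappa],\qquad w_{h+1}^*=x_{h,j_h}^*,\qquad w_{H+1}^*=F^* .
\]
Let $M_h=\E_h^*[V_{\ge h}-F^*]\le1/2$ and $x_h=\lfloor x_h^*-(\min_jx_{h,j}^*)\one\rfloor\in\cX$.

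At a given moment of the algorithm, let $\tau$ be the first $h$ such that $x_h$ is not open at $s_h$, with $\tau=H+1$ if there is none. Put $w_1=\lfloor w_1^*\rfloor$, and $w_{h+1}=w_h+x_{h,j_h}-\hat U_{s_h}(x_h)$ for $h<\tau$. Each increment is within $6\varepsilon$ of $w_{h+1}^*-w_h^*$. Thus $|w_h-w_h^*|\le7H\varepsilon\le r$ and $w_h\in\cW$ for $h\le\tau$, on every path.

For $h<\tau$, let $c_h(\delta)$ be the cell of width $\delta$ at $(s_h,x_h)$ whose cube contains $p_h^*$. It is genuine and admissible at $(s_h,w_h)$. Let $\delta_h$ be the smallest width for which it has been created. By Lemma~\ref{lem:cert}(b), $\delta_h$ exists, and $c_h(\delta)$ has been created for all widths $\delta\ge\delta_h$.

Define the weight $\omega_h=\delta_hq^{-1/\iota}$, where $q$ is the quota of $c_h(\delta_h)$. Use the same definition for $h>\tau$ when $x_h$ is open, and put $\omega_h=\delta_0$ when it is not. Since $q\le2^{\iota-1}$, we have $\delta_h\le2\omega_h$. Moreover, either creating the children or doubling the quota multiplies $\omega_h$ by at most $1-4\nu$. The potential
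\[
\Phi=\E^*\sum_{h\le H}\omega_h
\]
therefore never increases. Let $\Phi_k$ be its value at the start of epoch $k$, and put $\Delta=\Phi_k+\kappa+Z/n_k$.

For $h<\tau$, the planner may use $c_h(\delta_h)$, whose target is within $m\delta_h$ of $p_h^*$ in $\ell_1$. Since $J$ is bounded,
\[
J(s_h,w_h)\ge\E_h^*[v(s_h,j_h)+J(s_{h+1},w_{h+1})]-C\delta_h .
\]
Iterate this up to any stopping time $\sigma\le\tau$, and use $\E^*[V_{<\sigma}+M_\sigma]\ge\OPT-9\kappa$. In every round of epoch $k$, we obtain
\begin{equation}\label{eq:compare}
J_t\ge\OPT-C\Delta+\E^*[J(s_\sigma,w_\sigma)-M_\sigma].
\end{equation}
The stop job makes the last integrand at least $-3/2$ always, and at least $-r$ when $\sigma=H+1$.

\emph{Step 2: the survey block.}
We claim that a survey step is feasible at $(s_\tau,w_\tau)$ whenever $\tau\le H$. Some grid point within sup-distance $2\rho$ of $x_\tau$ has no estimate. The difference $a_0$ between its largest and smallest entries is at most $1-4\kappa+4\rho\le1$. So the next step $n$ of its survey, in direction $e$, has $n/N\le a_0$.

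Write $U=U_{s_\tau}$. As $a\ge0$ grows, the smallest entry $-U(ae)$ of $ae-U(ae)\one$ does not increase, and the largest entry $a-U(ae)$ does not decrease. At $a=a_0$ this vector is within $Cr$ of $x_\tau^*-w_\tau^*\one$. At $a=n/N$ it is within $3\varepsilon$ of the step's payments $G$, by Lemma~\ref{lem:cert}(a). Hence $w_\tau+G$ lies in $[2\kappa-Cr,1-2\kappa+Cr]$, which proves the claim for large $B_2$.

Survey steps have score $2$, so~\eqref{eq:compare} with $\sigma=\tau$ gives
\[
J_t\ge\OPT-C\Delta+\mathbb P^*(\tau\le H).
\]
This probability does not increase over time, and $u_t\le\OPT$. Lemma~\ref{lem:route} therefore shows that, at the end of the block,
\begin{equation}\label{eq:closed}
\mathbb P^*(\tau\le H)\le C\Delta .
\end{equation}
The stopping time $\tau$ stays fixed for the rest of the epoch. By~\eqref{eq:compare} and~\eqref{eq:closed}, $J_t\ge\OPT-C\Delta$ in the trial blocks as well. Thus every block of epoch $k$, including one cut short after $n$ rounds, satisfies
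\begin{equation}\label{eq:block}
\sum_{t\in\text{block}}(\OPT-u_t)\le C(n\Delta+Z).
\end{equation}

\emph{Step 3: the trial blocks.}
Consider a complete epoch, and measure the error of its tables by
\[
Y_h=(M_h-L(s_h,w_h))_+,\qquad E_h=\E^*[\mathbf 1\{h\le\tau\}Y_h].
\]
Then $E_{H+1}\le r$. For $h<\tau$ and $\delta\ge\delta_h$, the definition of $Q$ gives
\begin{equation}\label{eq:Q}
Q(w_h,c_h(\delta))\ge M_h-\E_h^*Y_{h+1}-m\delta .
\end{equation}

During block $h$, at a history with $h<\tau$, call a width $\delta\ge\delta_h$ \emph{pending} if slot $(s_h,w_h,\delta)$ is on its first trial or $c_h(\delta)$ has quota left. Let $\delta_h'$ be the largest pending width. Put $\delta_h'=0$ if there is none or if $h\ge\tau$. This quantity does not increase during the block. Let $\pi_h=\E^*\delta_h'$ after the last round, before cells and quotas are updated.

If $\delta$ is pending, the slot could have chosen $c_h(\delta)$ for its current trial. That trial therefore has score at least $Q(w_h,c_h(\delta))+\delta/\delta_0$. Apply~\eqref{eq:compare} with $\sigma=h$ when $\delta_h'>0$ and $\sigma=\tau$ otherwise. By~\eqref{eq:closed}, \eqref{eq:Q} and $m\le1/(2\delta_0)$,
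\[
J_t\ge\OPT-C\Delta-E_{h+1}+\E^*\delta_h'/(2\delta_0).
\]
Lemma~\ref{lem:route} and $u_t\le\OPT$ now give
\begin{equation}\label{eq:pending}
\pi_h\le2\delta_0(C\Delta+E_{h+1}).
\end{equation}

At the end of the block, for $h<\tau$, let $\delta=\min\{\delta_0,\max\{2\delta_h',\delta_h\}\}$. Either $\delta=\delta_0$, or $\delta$ is not pending and its slot has completed its first trial. In both cases some candidate has certificate at least $Q(w_h,c_h(\delta))-B_1(\delta+r)$. By~\eqref{eq:Q},
\[
Y_h\le\E_h^*Y_{h+1}+C(\delta_h'+\delta_h+r).
\]
Since $Y_\tau\le3/2$, taking expectations and using~\eqref{eq:pending} yields
\[
E_h\le(1+C\delta_0)E_{h+1}+C\big(\delta_0\Delta+\E^*[\mathbf 1\{h<\tau\}\delta_h]+r+\mathbb P^*(\tau=h)\big).
\]
We have $H\delta_0\le1$, and the additive terms sum over $h$ to at most $C\Delta$. Hence $E_h\le C\Delta$ and $\pi_h\le C\delta_0\Delta$ for all $h$.

\emph{Step 4: the potential contracts.}
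Suppose that $h<\tau$, $\delta_h>r$, and $\delta_h'=0$ at the end of block $h$. Then the genuine cell $c_h(\delta_h)$ has used up its quota. If one of its trials was completed, that trial accepted and its children are created. Otherwise its quota doubles. Either way, $\omega_h$ is multiplied by at most $1-4\nu$. All remaining histories have total expected weight at most
\[
\sum_h\pi_h+Hr+H\delta_0\,\mathbb P^*(\tau\le H)\le C\Delta/B_3+\kappa/B_2\le\Delta/2 .
\]
Consequently,
\[
\Phi_{k+1}\le(1-4\nu)\Phi_k+2\nu\Delta=(1-2\nu)\Phi_k+2\nu(\kappa+Z/n_k).
\]
Since $\Phi_0\le1\le Z$, induction gives $\Phi_k\le\kappa+2Z(1-\nu)^k$. Thus $\Delta\le2\kappa+5Z/n_k$ in epoch $k$. By~\eqref{eq:block}, a block of $n$ rounds has regret at most $C(n\kappa+Z)$. There are at most $CH\iota^2$ blocks, so $\Reg_T\le C(\kappa T+H\iota^2Z)$. This is the first bound of the theorem. The second follows by substitution, using $6/(m+1)\le2$, and is trivial when $S\iota^6>T$.
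\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

Both lower bounds embed the same one-shot problem, which we call a \emph{market}. It has $D\ge1$ success outcomes of value $1/2$ and one failure outcome of value zero. The agent draws $(q,\gamma)\in\Delta_D\times\R$. He can shirk, which yields failure at no cost. He can also work, which costs $\gamma$ and yields a success outcome drawn from $q$.

\begin{lemma}[Hard markets]\label{lem:market}
Suppose there are $N$ markets. In each round the principal posts payments in $[0,1]$ for all of them. One market is then chosen uniformly, and she observes its identity and outcome. For $T\ge N$, every policy has regret at least $c_DN^{1/(D+2)}T^{(D+1)/(D+2)}$ for some laws of $(q,\gamma)$, where $c_D>0$.
\end{lemma}

The proof, in Appendix~\ref{app:lower}, perturbs an equal-profit cost distribution in the manner of \citet{kleinberg2003}. The perturbation is localized in all $D$ directions by averaging ridge functions with vanishing moments, a device from ridgelet analysis \citep{candes1999}.

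\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=m^k$ be the largest power of $m$ at most $S/4$, so $k\le H-1$. The first $k$ periods form a complete tree with uniform outcomes and no choices. Each of the $N$ resulting states holds a market with $D=m-1$ and shock $(q,\gamma)$. Later periods have one state and a deterministic outcome. All other values are zero. The instance has at most $2N+H\le S$ states, and $N>S/(4m)$. Apply Lemma~\ref{lem:market}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:persistent}]
The persistent type is $(q,\gamma)$ with $q\in\Delta_H$. In period one, working costs $\gamma$ and gives outcome $1$, of value $1/2$. Shirking is free and gives outcome $2$. All other values are zero. Each later layer has an active state, reached if all outcomes so far equal $1$, and an inactive state. Both have a single free action. The inactive state gives outcome $2$. The active state in period $i+1$ gives outcome $2$ with probability $q_i/(q_i+\dots+q_H)$. After work, the path with exactly $i$ leading ones has probability $q_i$. This is one market with $D=H$, so Lemma~\ref{lem:market} applies.
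\end{proof}

\section{Conclusion}

A long-term contract has exponentially many terms, yet it can be learned with the regret exponent of a single period. Its incentives decompose into local increments that are valid in every plan, so what the principal learns at one history carries over to the others. Persistent private information breaks this decomposition and raises the exponent. Open questions include the exact dependence on the horizon, and the rate when the principal can also take public decisions, such as assigning tasks or dismissing the agent.

\appendix

\section{Concentration and Gradient Descent}\label{app:tools}

We use two standard facts. The first is the maximal Azuma--Hoeffding inequality. If a martingale starts at zero and has increments bounded by $b$, its first $N$ values all have absolute value at most $b\sqrt{6N\iota}$, except with probability $2e^{-3\iota}\le T^{-2}$.

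The second is the bound of \citet{zinkevich2003}. Run projected gradient descent from $y_1=0$, with step size $\alpha$ and arbitrary directions $d_i$, on a closed convex set containing zero. Then for every $n$ and every $y$ in the set,
\begin{equation}\label{eq:ogd}
\sum_{i\le n}d_i\cdot(y_i-y)\le\frac{\|y\|^2}{2\alpha}+\frac\alpha2\sum_{i\le n}\|d_i\|^2 .
\end{equation}

For step $i$ of a survey or trial, let $X_i$ be the indicator vector of its first outcome. Let $P_i$ be the mean of $X_i$ given everything observed until the node is reached. To a survey we attach the martingale $\sum_i(X_i-P_i)\cdot e$. To a trial we attach $\sum_i(X_i-P_i)\cdot(y_i-\Pi y^\dagger)$, where $y^\dagger$ is defined below and is determined when the trial starts. At most $T$ surveys and trials ever make a step, and we enumerate them in the order of their first steps. Let $\mathcal G_t$ be the event that all their Azuma--Hoeffding bounds hold for the steps made before round $t$. Then $\mathbb P(\mathcal G_{T+1})\ge1-1/T$.

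\section{Proof of the Local Certificates}\label{app:cert}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
We show that, on $\mathcal G_t$, the claims hold for everything constructed up to the posting of $F_t$. The argument is deterministic, by induction on the order of construction. In particular, no earlier contract was clipped. So in each executed job the agent faced its continuation plus a constant.

\emph{Surveys.} The function $\varphi(a)=U_s(ae)$ is convex with slopes in $[0,1]$, and $P_i\cdot e\in\partial\varphi(i/N)$. Therefore
\[
\varphi(n/N)\le\frac1N\sum_{i\le n}P_i\cdot e\le\varphi(n/N)+\frac1N .
\]
The noise in $\hat u_n$ is at most $\varepsilon\sqrt{6/B_0}$, so $|\hat u_n-\varphi(n/N)|\le\varepsilon$ for large $B_0$. Each of the three roundings in the definition of $\hat U_s$ adds at most $\varepsilon$. The rent of step $n$ is $\varphi(n/N)-\hat u_{n-1}+\varepsilon\in[0,3\varepsilon]$. This proves (a).

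\emph{Initial cells.} For a genuine cell of width $\delta_0$ and $\|y\|_\infty\le r$, the subgradient inequality gives $U_s(x+y)\ge U_s(x)+p_c\cdot y-mr\delta_0-2\varepsilon$. With (a) and $\varepsilon\le r\delta_0$, this implies~\eqref{eq:admit}. Conversely, \eqref{eq:admit}, (a) and rounding $y$ down give
\begin{equation}\label{eq:coarse}
U_s(x+y)\ge U_s(x)+p_c\cdot y-(m+19)r\delta_0\qquad(\|y\|_\infty\le r).
\end{equation}
Hence $U_s(x+y)-p_c\cdot y+(m+20)\delta_0\|y\|$ is larger on the sphere $\|y\|=r$ than at zero, and it has a minimizer inside the ball. The first-order condition there shows that $c$ is $(m+20)$-close. Note that $m+20\le8m+12$.

\emph{The limit point of a trial.} Consider a trial of $c=(s,x,D)$, and write $\delta=\delta_c$. Let $\xi_j=\cU_{sj}(G_j)$. By (c) for the next layer, $\|\xi\|_\infty\le4r\delta_0$, so $\|\xi\|\le r$. Put $f(y)=U_s(x+\xi+y)$. Then $P_i\in\partial f(y_i)$, and step $i$ has rent $f(y_i)-p_c\cdot y_i-\hat U_s(x)$.

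Let $y^\dagger$ minimize $f(y)-p_c\cdot y+\delta\|y\|^2/(2r)$ over $\R^m$. Then
\[
p^\dagger:=p_c-\delta y^\dagger/r\in\partial f(y^\dagger).
\]
So $c$ is $(\ell+1)$-close, where $\ell=\|y^\dagger\|/r$. Conversely, suppose $c$ is $a$-close. Monotonicity between its anchor and $(x+\xi+y^\dagger,p^\dagger)$ gives
\[
\Big(\frac{p_c-p_c^\circ}{\delta}-\frac{y^\dagger}r\Big)\cdot\Big(\frac{y^\dagger}r+\frac{x+\xi-x_c^\circ}r\Big)\ge0 .
\]
Thus $\ell^2\le(2a+1)\ell+a(a+1)$, which implies $\ell\le3(a+1)$. It follows that $\|y^\dagger\|\le\rho-r$ for every created cell, and $\|y^\dagger\|\le(3m+3)r$ for a genuine one.

\emph{Convergence of a trial.} Let $\Lambda(y)=f(y)-f(y^\dagger)-p^\dagger\cdot(y-y^\dagger)$, a nonnegative convex function. We have
\[
d_i=(X_i-P_i)+(P_i-p^\dagger)+\delta(y_i-y^\dagger)/r,\qquad (P_i-p^\dagger)\cdot(y_i-y^\dagger)\ge\Lambda(y_i).
\]
Apply~\eqref{eq:ogd} at the point obtained by moving distance $r$ from $y^\dagger$ in the direction of $-\sum_{i\le n}d_i$. Together with the martingale bound, this gives
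\begin{equation}\label{eq:trial}
\sum_{i\le n}\Big(\Lambda(y_i)+\frac\delta r\|y_i-y^\dagger\|^2\Big)+r\Big\|\sum_{i\le n}d_i\Big\|\le Cr\sqrt{N\iota},
\end{equation}
where $C$ does not depend on $B_0$. For $n=N$ and large $B_0$, Jensen's inequality yields
\[
\|\bar y-y^\dagger\|\le r,\qquad \Lambda(\bar y)\le r\delta .
\]
A completed trial of a genuine cell therefore accepts. If any trial accepts, then $\ell\le3m+5$ and its cell is $(3m+6)$-close. A child's target is within $m\delta$ of $p_c$, so the child is $(8m+12)$-close. This proves (b).

\emph{Rents in a trial.} Let $g^\dagger=f(y^\dagger)-p_c\cdot y^\dagger-\hat U_s(x)$, so $|g^\dagger|\le2\rho$. The rent of step $i$ equals
\[
g^\dagger+\Lambda(y_i)+(p^\dagger-p_c)\cdot(y_i-y^\dagger).
\]
The last term has absolute value at most $2\rho^2\delta/r$, which is at most $\rho$ for large $B_3$. Take $g=g^\dagger-2\rho^2\delta/r$. Since $\Lambda(y_i)\le Cr$, $\|X_i-p_c-d_i\|\le C\delta$ and $N=B_0\iota/\delta^2$, claim (d) follows from~\eqref{eq:trial}.

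\emph{Tables.} The candidate $(0,-w)$ satisfies (c) because values are nonnegative. Every candidate~\eqref{eq:candidate} satisfies
\[
f(\bar y+r\lambda)-f(\bar y)\ge r\,p_c\cdot\lambda-Cr\delta .
\]
For a completed trial, this holds because the left side is at least $r\,p^\dagger\cdot\lambda-\Lambda(\bar y)$. For the candidates with $\bar y=0$ and $\delta=\delta_0$, it follows from~\eqref{eq:coarse} and $\|\xi\|_\infty\le4r\delta_0$.

Any response to the candidate has first outcome law $P\in\partial f(\bar y+r\lambda)$. The left side above is then at most $rP\cdot\lambda$, so $P\cdot\lambda\ge Q(w,c)-C\delta$. Also $|x_j'-\hat U_s(x')-z_{c,j}|\le5\rho$. By (c) for the next layer, the profit is at least $Q(w,c)-C\delta-5\rho$, which is at least the certificate for large $B_1$. The rent $U_s(x'+\xi)-\hat U_s(x')$ has absolute value at most $\|\xi\|_\infty+4\varepsilon$. This proves (c).

\emph{Feasibility.} The bound $5\rho$ shows by induction that $w+G_{s,w}$ stays within $5\rho H$ of $[\kappa,1-\kappa]$. A trial step adds at most $2\rho$, while stop jobs and feasible survey steps stay inside this interval. Finally, $|\beta\cdot\phi|\le3\rho H$ and $|R|\le3$. The total deviation is at most $10\rho H+3\eta\le\kappa$ for large $B_2$, which proves (e).
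\end{proof}

\section{Proof of the Routing Lemma}\label{app:route}

\begin{proof}[Proof of Lemma~\ref{lem:route}]
Fix in advance an anchor for each $(8m+12)$-close cell. Define the comparator $\beta^\circ$ by
\[
\beta^\circ_{c,j}=x_{c,j}^\circ-U_s(x_c^\circ)-z_{c,j},
\]
and by $-g$ in the coordinate of a trial with floor $g$. Under Lemma~\ref{lem:cert}, all coordinates lie in $[-3\rho,3\rho]$. Each is determined before it is first used, and none depends on the plan.

\emph{One round.} Fix $t$, condition on the past, and assume $\mathcal G_t$. Write $\E_t$ for the conditional expectation and $\beta_t$ for the current correction vector. Give stop jobs and survey steps the floor zero. Let $\ell\in[0,Cr]$ be the rent of the job reached minus its floor. Then
\[
F^\circ:=w_\sigma+G+\beta^\circ\cdot\phi-\ell
=w_1+\sum_{h<\sigma}\big(x^\circ_{c_h,j_h}-U_{s_h}(x^\circ_{c_h})\big)+G-\cU_{s_\sigma}(G).
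\]
By Lemma~\ref{lem:neutral}, $F^\circ$ has a response $\mu^\circ$ that follows the anchor laws $p^\circ_{c_h}$ before $\sigma$. We have $F_t-F^\circ=A+\ell$, where
\[
A=\eta R+(\beta_t-\beta^\circ)\cdot\phi .
\]
The variable $A$ depends only on the outcomes before $\sigma$, and $|A|\le C\eta$.

Let $\hat\mu$ follow the targets $p_{c_h}$. A step-by-step coupling bounds the total variation distance between $\hat\mu$ and $\mu^\circ$, on outcomes before $\sigma$, by $C\E_{\hat\mu}\sum_{h<\sigma}\delta_{c_h}$. Moreover, $J_t=\E_{\hat\mu}[R-B_1\sum_{h<\sigma}\delta_{c_h}]$. For large $B_1$, Lemma~\ref{lem:rp} and $\ell\ge0$ therefore give
\begin{equation}\label{eq:steer}
\E_t[A+\ell]\ge\E_{\mu^\circ}A\ge\eta J_t+(\beta_t-\beta^\circ)\cdot\hat\phi .
\end{equation}

Next we compare scores with profits. Let $\chi=0$ for a stop job and $\chi=3$ for a survey step. For a trial step with outcome vector $X$, let $\chi=\delta_c/\delta_0-\lambda\cdot(X-p_c)$, which is its score minus $\lambda\cdot X$. By Lemma~\ref{lem:cert}(c) and~\eqref{eq:contract}, $u_t\ge\E_t[R-\chi]-C\eta$. Combining this with~\eqref{eq:steer},
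\begin{equation}\label{eq:zeta}
J_t-u_t\le C\eta+\E_t\zeta_t,\qquad
\zeta_t=\chi+\frac{\ell}{\eta}+\frac{(\beta_t-\beta^\circ)\cdot(\phi-\hat\phi)}{\eta}.
\end{equation}
Set $\zeta_t=0$ off $\mathcal G_t$, so that $|\zeta_t|\le C$ always.

\emph{Summing over a block.} On $\mathcal G_{T+1}$, we bound the realized sum of $\zeta_t$. Let $K=CS\iota^3\varepsilon^{-(m-1)}$ be the bound of Lemma~\ref{lem:trials}.

There are at most $CS\varepsilon^{-(m-2)}$ surveys, hence at most $CS\iota\varepsilon^{-m}$ survey steps. Each step contributes at most $4$ to $\chi+\ell/\eta$. By Lemma~\ref{lem:cert}(d), the steps of one trial together contribute at most $C\iota/(\delta_c\delta_0)$. This is at most $C\iota/\varepsilon$, because $\delta_c\delta_0\ge r\delta_0\ge\varepsilon$.

The vector $\phi$ has at most $H$ ones, so $\|\phi-\hat\phi\|^2\le4H$. Applying~\eqref{eq:ogd} with step size $r^2$ bounds the sum of the last term of $\zeta_t$ by
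\[
\frac1\eta\Big(\frac{\|\beta^\circ\|^2}{2r^2}+2Hr^2n\Big)\le\frac{CK}{\varepsilon}+2rn .
\]
Altogether, $\sum_t\zeta_t\le C(Z+n\eta)$.

The blocks are deterministic intervals, and there are at most $T$ of them. With probability at least $1-1/T$, each satisfies
\[
\sum_t(\E_t\zeta_t-\zeta_t)\le C\sqrt{n\iota}\le C(n\varepsilon+\iota/\varepsilon).
\]
Summing~\eqref{eq:zeta} completes the proof.
\end{proof}

\section{Proof of the Market Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:market}]
Constants in this proof depend only on $D$. Let $q$ have a smooth density with compact support in the relative interior of $\Delta_D$, with $q=1$ if $D=1$. Fix a smooth function $\psi$ supported in $[-1,1]$ such that $\psi(0)>0$, $|\psi'|\le1/2$, and $\int y^k\psi(y)\,dy=0$ for $0\le k\le D$. Put $\Psi(u)=\E[q\,\psi(q\cdot u)]$ for $u\in\R^D$. We claim that
\begin{equation}\label{eq:decay}
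\|\Psi(u)\|\le C(1+\|u\|)^{-D}.
\end{equation}
It suffices to consider $u=ae$ with $\|e\|_\infty=1$ and $a>2$. If $\max_ie_i-\min_ie_i\le1/2$, then $|q\cdot u|>1$ and $\Psi(u)=0$. Otherwise, the measure $\E[q_i\mathbf 1\{q\cdot e\in\cdot\}]$ has a smooth density $g$ on $\R$, whose derivatives are bounded uniformly in $e$. Then $\Psi_i(u)=a^{-1}\int\psi(y)g(y/a)\,dy$. Taylor's theorem and the vanishing moments give~\eqref{eq:decay}.

\emph{The instances.} In the baseline, $\gamma$ is independent of $q$. Its distribution function on $[-1,1]$ is
\[
\Gamma(y)=\frac1{4-8\min\{y,1/4\}},
\]
and its remaining mass sits at $\pm2$. Then $\Gamma(y)(1/2-y)\le1/8$, with equality for $y\le1/4$.

Let $A\ge1$ be a constant chosen below, and let $\varepsilon\le1/16$. Take $K\ge(16A\varepsilon)^{-D}$ points $x^l$ on a grid of spacing $2A\varepsilon$ in $[1/16,3/16]^D$. In alternative $l$, the distribution function of $\gamma$ given $q$ is
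\[
\Gamma(y)+\varepsilon\psi\big((y-q\cdot x^l)/\varepsilon\big).
\]
This is nondecreasing, because the perturbation is supported in $[0,1/4]$, where $\Gamma$ has slope at least $1/2$.

Let $f_0\ge0$ be the payment for failure, and let $x\in[-1,1]^D$ be the success payments minus $f_0$. The agent works when $\gamma<q\cdot x$, and ties have probability zero. Write $u^l=(x-x^l)/\varepsilon$. In alternative $l$, the success probabilities differ from the baseline by $\varepsilon\Psi(u^l)$, and the profit is
\[
\E[\Gamma(q\cdot x)(1/2-q\cdot x)]-f_0+\varepsilon\Psi(u^l)\cdot(\one/2-x).
\]
At $x=x^l$ and $f_0=0$, this is at least $1/8+\varepsilon\psi(0)/4$. By~\eqref{eq:decay}, we can fix $A$ so that it is at most $1/8+\varepsilon\psi(0)/8$ whenever $\|u^l\|_\infty\ge A$.

All outcome probabilities are bounded below by a positive constant. So the KL divergence from the baseline to alternative $l$ in one visit is at most $C\varepsilon^2\|\Psi(u^l)\|^2$. By~\eqref{eq:decay}, these divergences sum over $l$ to at most $C\varepsilon^2$, for every $x$.

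\emph{Testing.} Give each market an independent uniform alternative. Fix one market and condition on the alternatives of the others. Let $\mathbb P_0$ and $\mathbb P_l$ be the laws of the whole interaction when this market is the baseline or alternative $l$. It is visited with probability $1/N$ in each round, so the chain rule gives
\[
\sum_lD_{\rm KL}(\mathbb P_0\Vert\mathbb P_l)\le CT\varepsilon^2/N .
\]
Let $T_l$ count the rounds in which the payments posted for this market have $\|u^l\|_\infty<A$. These regions are disjoint, so $\sum_lT_l\le T$. Pinsker's and Jensen's inequalities yield
\[
\frac1K\sum_l\E_lT_l\le\frac TK+T\sqrt{\frac{CT\varepsilon^2}{NK}} .
\]
Take $\varepsilon=c(N/T)^{1/(D+2)}$ with $c$ small enough that the right side is at most $T/2$. This market then contributes at least $T\varepsilon\psi(0)/(16N)$ to the average regret. Summing over the $N$ markets proves the lemma.
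\end{proof}

\end{document}
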